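# MULTIDIMENSIONAL DENSITY ESTIMATES WITH RANDOM NORMALIZING FACTOR: A SHORT PROOF OF OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yodé showed that a preliminary test of independence at level $\alpha_n$ improves the accuracy of estimation of a $\beta$-Hölder density on $[0,1]^d$ from $n^{-\frac{\beta}{2\beta+d}}$ to the random rate $\{\sqrt{\log(2/\alpha_n)}/n\}^{\frac{2\beta}{4\beta+d}}$, and that this rate is optimal in the sense of Lepski. We give a short proof for the same estimator and the same test statistic. The only deviation inequality it takes from the literature is Bernstein's inequality for real martingales. The proof gives a smaller risk constant and covers the case $d=2$, which was left open. One constant of the original statement is misprinted. We use the value required by the original proof, and show that a correction is necessary.

**AMS Subject Classification:** 62G07; 62G10; 62G15; 62G20.

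**Keywords:** density estimation, minimax theory, random normalizing factor, independence testing, stopped martingale.

## 1 Introduction

A structural hypothesis can make a multivariate density much easier to estimate. How much of this gain can be certified from the data? The random normalizing factors (RNF) of Lepski [11] and of Hoffmann and Lepski [8] make the question precise. For the hypothesis of independence, the answer was announced by Yodé in [14] and is Theorem 3.2 of [15].

The proof in [15], the only one we know, uses ten lemmas and splits the test statistic into more than a dozen terms. It refers to [13] for the main estimate on a degenerate $U$-statistic and for the level of the test. The present paper gives a shorter proof that includes these two points.

### 1.1 Statistical setting

We observe i.i.d. vectors $X_1,\dots,X_n$ with density $f$ on $Q=[0,1]^d$, $d\ge2$. The norm and inner product of $L_2(Q)$, or of $L_2[0,1]$, are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

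Let $\beta=m+\tau$ with $m\in\{0,1,\dots\}$ and $\tau\in(0,1]$. The class $\Sigma$ consists of the densities that vanish outside $Q$, are bounded by $S$ and satisfy

$$|f(x)-P_{m,f,y}(x)|\le L|x-y|^\beta, \tag{1.1}$$

where $P_{m,f,y}$ is the Taylor polynomial of order $m$ at $y$. One may impose (1.1) on $\mathbb R^d$ or only on $Q$. Both conventions occur in [15], and our proof covers both. The marginals of $f$ are denoted by $f_1,\dots,f_d$, and $\Sigma_0$ is the set of product densities in $\Sigma$.

### 1.2 Minimax approach

The classical rates of estimation on $\Sigma$ and $\Sigma_0$ are $\varphi_n(\Sigma)=n^{-\beta/(2\beta+d)}$ and $\varphi_n(\Sigma_0)=n^{-\beta/(2\beta+1)}$. Given a kernel $K$ on $\mathbb R^d$, put

$$\hat f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x,X_i),\qquad K_h(x,y)=h^{-d}K\Big(\frac{x-y}h\Big).$$

We also allow the one-sided version of [15, Remark 3.1], in which the sign of the $j$-th argument of $K$ is reversed when $x_j\le1/2$.

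Let $\bar f_{j,n}$ be the univariate estimator of $f_j$ of the same form, with kernel $K_*$ and bandwidth $b_n=C_2n^{-1/(2\beta+1)}$, $C_2>0$. The estimators attached to $\Sigma$ and $\Sigma_0$ are

$$\bar f_n=\hat f_{n,\vartheta_n},\qquad \bar f_n^{(0)}(x)=\prod_{j=1}^d\bar f_{j,n}(x_j),$$

with $\vartheta_n$ specified in Section 3.

### 1.3 Martingale approach

For a sum $W_k$ of i.i.d. centered vectors, $\|W_k\|^2-\mathbb E\|W_k\|^2$ is a martingale whose increments are controlled by $\|W_{k-1}\|$. Once it is stopped at its first large value, Bernstein's inequality applies directly. This one estimate bounds every random norm in the proof, including the conditional variance of the $U$-statistic. No bound on the stochastic error in supremum norm is needed.

The ingredients have precedents. Bounding the conditional variance of a squared norm by its own past is an idea of Dani, Hayes and Kakade [2]; see also Zhou, Gu and Szepesvári [16]. The martingale form of the $U$-statistic is used by Hall [6] and by Houdré and Reynaud-Bouret [9]. The general inequalities of [9] and of Giné, Latała and Zinn [4] rest on Talagrand's inequality, and we use none of the three.

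For the lower bound we keep the hypercube and the second moment computation of Ingster [10], as [15] does. We replace the coordinatewise likelihood expansions of [15] by a counting argument, which is a $\chi^2$ form of Fano's inequality (see Guntuboyina [5]). Related reductions for confidence balls appear in Cai and Low [1] and in Robins and van der Vaart [12].

### 1.4 Organization of the paper

Section 2 recalls the criterion of optimality and Section 3 states the theorem. Section 4 contains four lemmas, from which the theorem is derived in Section 5. Section 6 concerns only the misprinted constant and is not used in the proof.

## 2 Minimax risks with random normalizing factors

Let $\Omega_n$ be the set of statistics with values in $(0,\varphi_n(\Sigma)]$. For $\rho_n\in\Omega_n$, an estimator $\tilde f_n$ and $q>0$, put

$$R_n^{(r)}(\tilde f_n,\Sigma,\rho_n)=\sup_{f\in\Sigma}\mathbb E_f\big(\rho_n^{-1}\|\tilde f_n-f\|\big)^q.$$

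**Definition 2.1.** The characteristic of $\rho_n$ at level $\alpha_n$ is

$$x_n(\rho_n)=\inf\Big\{x\in(0,\varphi_n(\Sigma)]:\ \inf_{f\in\Sigma_0}\mathbb P_f\{\rho_n\le x\}\ge1-\alpha_n\Big\}.$$

**Definition 2.2** ([8]). The factor $\rho_n^*$ is $\alpha_n$-optimal with respect to $\Sigma_0$, and $f_n^*$ is $\alpha_n$-adaptive, if

(i) $\inf_{\tilde f_n}R_n^{(r)}(\tilde f_n,\Sigma,\rho_n)\to\infty$ whenever $\rho_n\in\Omega_n$ and $x_n(\rho_n)/x_n(\rho_n^*)\to0$;

(ii) $\limsup_nR_n^{(r)}(f_n^*,\Sigma,\rho_n^*)<\infty$.

## 3 Main results

Put $\ell=\log(2/\alpha_n)$ and

$$\varphi_n(\alpha_n)=\Big(\frac{\sqrt\ell}{n}\Big)^{\frac{2\beta}{4\beta+d}},\qquad G(w)=\int K(u)K(u+w)\,du,\qquad \Upsilon=S^2\int G^2 .$$

With $L_0$ as in $(\mathcal C)$ below, the bandwidths of [15] are

$$h_n=\Big(\frac{16\,\Upsilon\ell}{L_0^4\,n^2}\Big)^{\frac1{4\beta+d}},\qquad \vartheta_n=\Big(\frac{S\|K\|_2^2}{L_0^2\,n}\Big)^{\frac1{2\beta+d}}.$$

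The constant in $\vartheta_n$ is the one used in the proof of Lemma 4.8 of [15]. Another choice would only change $C_*$ below. We make two assumptions.

$(\mathcal C)$ The kernels $K$ and $K_*$ are bounded and compactly supported. For all $f\in\Sigma$, $h\in\{h_n,\vartheta_n\}$ and $j\le d$,

$$\sup_Q|\mathbb E_f\hat f_{n,h}-f|\le L_0h^\beta,\qquad \sup_{[0,1]}|\mathbb E_f\bar f_{j,n}-f_j|\le L_0b_n^\beta.$$

$(\mathcal N)$ Some $f_0\in\Sigma_0$ satisfies (1.1) with a constant $L'<L$, and $0<f_0<S$ on some closed cube $J\subset Q$.

**Remark 3.1.** Condition $(\mathcal N)$ excludes degenerate classes. It is used tacitly in [15], with $f_0$ uniform. If (1.1) is imposed on $Q$, it is equivalent to $S>1$, and for $S\le1$ the class $\Sigma$ has at most one element. If (1.1) is imposed on $\mathbb R^d$, it holds as soon as $\Sigma_0$ remains nonempty for some smaller Hölder constant.

For a threshold $\lambda>0$, the procedure of [15] is

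$$T_n=\|\hat f_{n,h_n}-\bar f_n^{(0)}\|^2-\frac1{n^2}\sum_{i=1}^n\|K_{h_n}(\cdot,X_i)\|^2,\qquad \mathcal A_n=\{T_n\le\lambda^2\varphi_n^2(\alpha_n)\},$$

$$(f_n^*,\rho_n^*)=\begin{cases}(\bar f_n^{(0)},\varphi_n(\alpha_n))&\text{on }\mathcal A_n,\\ (\bar f_n,\varphi_n(\Sigma))&\text{on }\mathcal A_n^c.\end{cases}$$

Finally, set

$$\mu=\frac{L_0h_n^\beta}{\varphi_n(\alpha_n)}=(16\Upsilon)^{\frac\beta{4\beta+d}}L_0^{\frac d{4\beta+d}},\qquad \nu=\frac{\mu^2}{2\sqrt S},\qquad C_*=2L_0^{\frac d{2\beta+d}}\big(S\|K\|_2^2\big)^{\frac\beta{2\beta+d}}.$$

**Theorem 3.2.** *Assume $(\mathcal C)$ and $(\mathcal N)$. Let $d\ge2$, $\beta>d/4$, $q>0$ and $\alpha_n=n^{-a}(1+o(1))$ with $a>0$. For every $\lambda>0$,*

$$\limsup_{n\to\infty}R_n^{(r)}(f_n^*,\Sigma,\rho_n^*)\le\max\{C_*,\lambda+\mu\}^q. \tag{3.1}$$

*If $\lambda^2>\mu^2+\nu$, in particular if $\lambda\ge\sqrt2\,\mu$, then for large $n$*

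$$x_n(\rho_n^*)=\varphi_n(\alpha_n). \tag{3.2}$$

*There is $c>0$ such that, for large $n$ and all $\rho_n\in\Omega_n$,*

$$\inf_{\tilde f_n}R_n^{(r)}(\tilde f_n,\Sigma,\rho_n)\ge c\,\Big(\frac{\varphi_n(\alpha_n)}{x_n(\rho_n)}\Big)^q. \tag{3.3}$$

*Consequently, for $\lambda^2>\mu^2+\nu$, the factor $\rho_n^*$ is $\alpha_n$-optimal and $f_n^*$ is $\alpha_n$-adaptive with respect to $\Sigma_0$.*

**Remark 3.3.** Theorem 3.2 of [15] assumes in addition $d>2$, $q\ge2$, Lipschitz kernels, and an upper bound on $a$ which implies $a<1$. Its risk bound is

$$M_*=C_*^q+\Big(\lambda\big(1+\sqrt{q/a}\big)^{1/2}+\lambda/\sqrt2+A_1\Big)^q$$

with an explicit $A_1>0$. In that range the last bracket exceeds $2\lambda$. Hence (3.1) implies the bound $M_*$ for every $\lambda\ge\mu$.

**Remark 3.4.** In [15], $\lambda$ is printed with the factor $2^{(8\beta+d)/(8\beta+d)}$, an evident misprint. Read literally, it gives $\lambda=2^{d/(4\beta+d)}\mu\in(\mu,\sqrt2\mu)$. The proof there requires $\lambda\ge\sqrt2\,\mu$, in the lower bound for $a_n$ in its Section 5.1.2, and Theorem 3.2 covers all these values.

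For the literal value, the bound $M_*$ still follows from (3.1), and optimality follows if $2^{2d/(4\beta+d)}>1+1/(2\sqrt S)$. Without this condition optimality can fail, as Section 6 shows.

## 4 Preliminary results

From now on $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $f$. All $O$ and $o$ terms are uniform in $f\in\Sigma$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-s})$ for every $s$. Such a probability is negligible compared with every power of $\alpha_n$.

We abbreviate $\varphi=\varphi_n(\alpha_n)$ and $r=\varphi_n(\Sigma_0)$. The definition of $h_n$, the condition $d\ge2$ and the condition $\beta>d/4$ give, respectively,

$$n^2h_n^d\varphi^4=16\Upsilon\mu^{-4}\ell,\qquad r=o(\varphi),\qquad \sqrt n\,\varphi^2\to0. \tag{4.1}$$

We use Bernstein's inequality in the following form (Freedman [3, Theorem 1.6]). Suppose that a real martingale starts at $M_0=0$, that its increments are bounded in absolute value by $A$, and that the sum of their conditional variances is at most $V$. Then

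$$\mathbb P\{|M_n|\ge z\}\le2\exp\Big\{-\frac{z^2}{2V+Az}\Big\},\qquad z>0. \tag{4.2}$$

**Lemma 4.1.** *Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in a separable Hilbert space, with $\|Y_1\|\le B$ and $\mathbb E\langle Y_1,u\rangle^2\le\sigma^2\|u\|^2$ for all $u$. Put $W_k=Y_1+\dots+Y_k$. For $0<\varepsilon\le1$,*

$$\mathbb P\Big\{\max_{k\le n}\big|\|W_k\|^2-k\,\mathbb E\|Y_1\|^2\big|\ge\varepsilon nB^2\Big\}\le2\exp\Big\{-\frac{\varepsilon^2}{32(\sigma^2B^{-2}+n^{-1/2})}\Big\}.$$

**Proof of Lemma 4.1.** The martingale $M_k=\|W_k\|^2-k\,\mathbb E\|Y_1\|^2$ has increments

$$2\langle W_{k-1},Y_k\rangle+\big(\|Y_k\|^2-\mathbb E\|Y_k\|^2\big).$$

Stop it at the first $k$ with $|M_k|\ge z:=\varepsilon nB^2$. Up to and including that step, $\|W_{k-1}\|^2\le2nB^2$. The increments of the stopped martingale are therefore bounded by $4\sqrt nB^2$, and each has conditional variance at most $16\sigma^2nB^2+2B^4$. Apply (4.2), noting that $2V+Az\le n^2B^4(32\sigma^2B^{-2}+8n^{-1/2})$. ■

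We say that the vectors $Y_i$, which may depend on $n$ and $f$, have *size* $D$ if $D\ge n^c$ and the lemma applies with $B^2=CD$ and $\sigma^2=C$. In that case, for every fixed $\varepsilon>0$, w.o.p.

$$\|W_k\|^2\le k\,\mathbb E\|Y_1\|^2+\varepsilon nD\le CnD\qquad\text{for all }k\le n. \tag{4.3}$$

In the sequel we take $\kappa_y=K_h(\cdot,y)\in L_2(Q)$ and $Y_i=\kappa_{X_i}-\mathbb E_f\kappa_{X_i}$.

**Lemma 4.2.** *For $h\in\{h_n,\vartheta_n\}$, the $Y_i$ have size $h^{-d}$, and*

$$\mathbb E_f\|Y_1\|^2\le S\|K\|_2^2h^{-d},\qquad \mathbb E_f\langle Y_1,Y_2\rangle^2\le(\Upsilon/S+o(1))h^{-d}.$$

*Likewise, the centered summands of $\bar f_{j,n}$ have size $b_n^{-1}$.*

**Proof of Lemma 4.2.** We have

$$|\kappa_y(x)|\le Ch^{-d}\,\mathbb I\{|x-y|\le Ch\}. \tag{4.4}$$

Thus $\|\kappa_y\|^2\le Ch^{-d}$. By Young's convolution inequality,

$$\mathbb E_f\langle\kappa_{X_1},u\rangle^2\le S\int\langle\kappa_y,u\rangle^2dy\le C\|u\|^2. \tag{4.5}$$

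Centering does not increase second moments, so the $Y_i$ have size $h^{-d}$. The same argument applies to $\bar f_{j,n}$, because $f_j\le S$. The bound on $\mathbb E_f\|Y_1\|^2$ follows from $\int K_h(x,y)^2dy=\|K\|_2^2h^{-d}$.

Centering one variable at a time gives $\mathbb E_f\langle Y_1,Y_2\rangle^2\le\mathbb E_f\langle\kappa_{X_1},\kappa_{X_2}\rangle^2$. Suppose that no coordinate of $y\in Q$ lies within $Ch$ of $\{0,\frac12,1\}$. Then $\langle\kappa_y,\kappa_z\rangle=h^{-d}G((y-z)/h)$, up to signs of the arguments that depend only on $y$. Hence

$$\mathbb E_f\langle\kappa_y,\kappa_{X_2}\rangle^2\le Sh^{-d}\int G^2=\Upsilon h^{-d}/S .$$

The remaining $y$ have probability $O(h)$, and for them (4.5) gives the bound $Ch^{-d}$. ■

From here on $h=h_n$. Put $U_n=n^{-2}\sum_{i\ne k}\langle Y_i,Y_k\rangle$.

**Lemma 4.3.** *For every fixed $t>0$,*

$$\sup_{f\in\Sigma}\mathbb P_f\{|U_n|\ge t\varphi^2\}\le\alpha_n^{\,t^2/\nu^2+o(1)}.$$

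**Proof of Lemma 4.3.** We have $n^2U_n/2=\sum_{k\le n}\langle W_{k-1},Y_k\rangle$, a sum of martingale increments. The $k$-th increment has conditional variance $\|\Gamma^{1/2}W_{k-1}\|^2$, where $\Gamma$ is the covariance operator of $Y_1$.

By (4.5), the operator norm of $\Gamma$ is at most $C$. So the vectors $\Gamma^{1/2}Y_i$ also have size $h^{-d}$, and $\mathbb E_f\|\Gamma^{1/2}Y_1\|^2=\mathbb E_f\langle Y_1,Y_2\rangle^2$. Fix $\varepsilon>0$. By (4.3) and Lemma 4.2, w.o.p.

$$\|W_k\|^2\le Cnh^{-d},\qquad \|\Gamma^{1/2}W_k\|^2\le(k+\varepsilon n)\frac{\Upsilon}{Sh^d}\qquad\text{for all }k\le n.$$

Stop the martingale at the first $k$ for which one of these inequalities fails. W.o.p. this does not change it. The stopped martingale satisfies (4.2) with

$$A=C\sqrt n\,h^{-d},\qquad 2V=(1+2\varepsilon)\frac{n^2\Upsilon}{Sh^d}.$$

For $z=tn^2\varphi^2/2$, (4.1) gives

$$\frac{Az}V=O(\sqrt n\,\varphi^2)\to0,\qquad \frac{z^2}{2V}=\frac{t^2\ell}{(1+2\varepsilon)\nu^2}.$$

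Since $\varepsilon$ is arbitrary, the lemma follows. ■

Put $p(x)=\prod_jf_j(x_j)$ and $g=\mathbb E_f\hat f_{n,h}-p$.

**Lemma 4.4.** *For every fixed $\varepsilon>0$, w.o.p.*

$$\|\bar f_n-f\|\le(C_*+\varepsilon)\varphi_n(\Sigma),\qquad \|\bar f_n^{(0)}-p\|\le Cr, \tag{4.6}$$

$$\big|T_n-U_n-\|g\|^2\big|\le\varepsilon\big(\|g\|^2+\varphi^2\big). \tag{4.7}$$

**Proof of Lemma 4.4.** All random bounds below hold w.o.p. By $(\mathcal C)$, (4.3) and Lemma 4.2, for every fixed $\varepsilon'>0$,

$$\|\bar f_n-f\|\le L_0\vartheta_n^\beta+\Big(\frac{S\|K\|_2^2+\varepsilon'}{n\vartheta_n^d}\Big)^{1/2}.$$

At $\varepsilon'=0$ both terms equal $C_*\varphi_n(\Sigma)/2$. This gives the first bound in (4.6).

In the same way, $e_j=\bar f_{j,n}-f_j$ satisfies $\|e_j\|\le Cr$. The norm of a tensor product is the product of the norms, so expanding $\prod_j(f_j+e_j)$ gives

$$e:=\bar f_n^{(0)}-p=\sum_{j=1}^de_j(x_j)\prod_{l\ne j}f_l(x_l)+w,\qquad \|w\|\le Cr^2. \tag{4.8}$$

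This proves the second bound in (4.6).

Let $\xi=W_n/n$, so that $\hat f_{n,h}-\bar f_n^{(0)}=\xi+g-e$. By (4.4), $\int|\kappa_y|\le C$ and $\sup|\mathbb E_f\kappa_{X_1}|\le C$. Hence $\|Y_i\|^2-\|\kappa_{X_i}\|^2=O(1)$, and

$$T_n=U_n+\|g-e\|^2+2\langle\xi,g\rangle-2\langle\xi,e\rangle+O(1/n).$$

Since $\|e\|=o(\varphi)$ and $1/n=o(\varphi^2)$, only the two inner products remain to be bounded.

If $g\neq0$, apply (4.2) to $\sum_i\langle Y_i,g/\|g\|\rangle$ with $A=Ch^{-d/2}$, $V=Cn$ and $z=\varepsilon'n\varphi$. By (4.1), $z^2/V\ge ch^{-d/2}$ and $z/A\ge c/\varphi$, and both bounds exceed a positive power of $n$. Thus $2|\langle\xi,g\rangle|\le2\varepsilon'\varphi\|g\|\le\varepsilon'(\|g\|^2+\varphi^2)$.

For the other product, define $\Pi_j:L_2(Q)\to L_2[0,1]$ by

$$\Pi_ju(x_j)=\int u(x)\prod_{l\ne j}f_l(x_l)\,dx_l .$$

Its operator norm is at most $C$. By (4.4), $\Pi_j\kappa_y$ is bounded by $C/h$ and vanishes outside an interval of length $Ch$. The vectors $\Pi_jY_i$ therefore have size $h^{-1}$. Using (4.8) and (4.3),

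$$|\langle\xi,e\rangle|\le\sum_j\|\Pi_j\xi\|\,\|e_j\|+\|\xi\|\,\|w\|\le\frac{Cr}{\sqrt{nh}}+\frac{C\sqrt n\,r^2}{nh^{d/2}}.$$

This is $o(\varphi^2)$, because (4.1) gives $(nh)^{-1}\le(nh^{d/2})^{-1}=o(\varphi^2)$, $r=o(\varphi)$ and $\sqrt n\,r^2\to0$. Taking $\varepsilon'$ small proves (4.7). ■

## 5 Proof of Theorem 3.2

### 5.1 Upper bound

Since $\varphi=o(\varphi_n(\Sigma))$, we have $\rho_n^*\in\Omega_n$ for large $n$.

#### 5.1.1 Proof of (3.1)

Put $\Lambda_n=\|f_n^*-f\|/\rho_n^*$. Fix $t>0$, and suppose that (4.6), (4.7) and $|U_n|\le t\varphi^2$ hold. On $\mathcal A_n^c$ we have $\Lambda_n\le C_*+\varepsilon$. On $\mathcal A_n$ we have

$$(1-\varepsilon)\|g\|^2\le(\lambda^2+t+\varepsilon)\varphi^2,\qquad \|\bar f_n^{(0)}-f\|\le Cr+\|g\|+\mu\varphi .$$

If $\varepsilon$ is small enough, then in both cases

$$\Lambda_n\le F(t):=\max\{C_*,\mu+\sqrt{\lambda^2+t}\}+t.$$

Lemmas 4.3 and 4.4 thus give $\mathbb P_f\{\Lambda_n>F(t)\}\le\alpha_n^{t^2/\nu^2+o(1)}$. Also $\Lambda_n\le n^C$ always, since the kernels are bounded. For fixed $0<t<t'$ it follows that

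$$\mathbb E_f\Lambda_n^q\le F(t)^q+F(t')^q\alpha_n^{t^2/\nu^2+o(1)}+n^{Cq}\alpha_n^{t'^2/\nu^2+o(1)}.$$

The last two terms tend to zero if $t'$ is large enough. Let $n\to\infty$ and then $t\to0$. ■

#### 5.1.2 Proof of (3.2)

For $f\in\Sigma_0$ we have $p=f$, so $\|g\|\le\mu\varphi$ by $(\mathcal C)$. Choose $t>\nu$ and $\varepsilon>0$ with $\mu^2+t+\varepsilon(\mu^2+1)\le\lambda^2$. Then (4.7) and $|U_n|\le t\varphi^2$ imply $\mathcal A_n$. Hence

$$\sup_{f\in\Sigma_0}\mathbb P_f(\mathcal A_n^c)\le\alpha_n^{t^2/\nu^2+o(1)}=o(\alpha_n).$$

This gives $x_n(\rho_n^*)\le\varphi$. Equality holds because $\rho_n^*\ge\varphi$. ■

### 5.2 Lower bound

#### 5.2.1 Construction of a finite family of densities

Take $f_0$, $L'$ and $J$ from $(\mathcal N)$. Let $\psi\not\equiv0$ be a smooth function with compact support in $(0,1)^d$ and $\int\psi=0$. Put $\eta=\gamma\varphi^{1/\beta}$, where $\gamma>0$ is fixed below. Choose $N\asymp\eta^{-d}$ disjoint cubes $y_s+(0,\eta)^d$ in $J$, and define

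$$u_s(x)=\eta^\beta\psi\Big(\frac{x-y_s}\eta\Big),\qquad f_v=f_0+\sum_{s=1}^Nv_su_s,\qquad v\in\{-1,1\}^N.$$

The Taylor remainder of order $m$ of $f_v-f_0$ is at most

$$C\|\psi\|_{C^{m+1}}\,\eta^\beta\min\big\{(|x-y|/\eta)^m,(|x-y|/\eta)^{m+1}\big\}\le C\|\psi\|_{C^{m+1}}|x-y|^\beta,$$

with $C$ depending only on $m$ and $d$. Scale $\psi$ so that $C\|\psi\|_{C^{m+1}}\le L-L'$. On $J$, the continuous function $f_0$ stays away from $0$ and $S$. So every $f_v$ belongs to $\Sigma$ for large $n$.

Put $\theta_s=n\int_Ju_s^2/f_0$. Then $\sum_s\theta_s^2\le Cn^2\eta^{4\beta+d}=C\gamma^{4\beta+d}\ell$, with $C$ independent of $\gamma$. Fix $\gamma$ so that $\sum_s\theta_s^2\le\ell$. Finally, put $\Delta^2=\sum_s\|u_s\|^2$, so that $\Delta\ge c\varphi$.

#### 5.2.2 Proof of the lower bound

Let $\mathbb P_v$ and $\mathbb P_0$ be the laws of the sample under $f_v$ and $f_0$, and let $Z_v=d\mathbb P_v/d\mathbb P_0$. Write $\operatorname{ave}_v$ for the average over $\{-1,1\}^N$. The $u_s$ have zero integrals and disjoint supports, so

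$$\mathbb E_0Z_vZ_{v'}=\Big(1+\frac1n\sum_s\theta_sv_sv'_s\Big)^n\le\exp\Big\{\sum_s\theta_sv_sv'_s\Big\}.$$

Therefore

$$\mathbb E_0(\operatorname{ave}_vZ_v)^2\le\prod_s\cosh\theta_s\le e^{\ell/2},\qquad \mathbb E_0Z_v^2\le e^{\sqrt{N\ell}}. \tag{5.1}$$

Take any $\rho_n\in\Omega_n$ and any estimator $\tilde f_n$, and consider the events

$$\mathcal B=\{\rho_n\le x_n(\rho_n)\},\qquad \mathcal D_v=\{\|\tilde f_n-f_v\|\le\Delta/2\}.$$

Distribution functions are right-continuous, so $\mathbb P_0(\mathcal B^c)\le\alpha_n$. By the Cauchy–Schwarz inequality and (5.1),

$$\operatorname{ave}_v\mathbb P_v(\mathcal B^c)\le(\alpha_ne^{\ell/2})^{1/2}=(2\alpha_n)^{1/4}\to0.$$

If $\mathcal D_v$ and $\mathcal D_{v'}$ both occur, then

$$\Delta^2\ge\|f_v-f_{v'}\|^2=2\Delta^2(1-v\cdot v'/N),$$

that is, $v\cdot v'\ge N/2$. For fixed $v$, the proportion of such $v'$ is at most $e^{-N/4}\cosh^N(1/2)\le e^{-N/8}$, by Markov's inequality. Thus $\operatorname{ave}_v\mathbb I_{\mathcal D_v}\le e^{-N/8}$ for every sample. By the Cauchy–Schwarz inequality and (5.1) again,

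$$\operatorname{ave}_v\mathbb P_v(\mathcal D_v)=\mathbb E_0\operatorname{ave}_vZ_v\mathbb I_{\mathcal D_v}\le\big(e^{\sqrt{N\ell}-N/8}\big)^{1/2}\to0,$$

since $\ell=o(N)$.

So, for $n$ beyond a value that does not depend on $\rho_n$ or $\tilde f_n$, some $v$ satisfies $\mathbb P_v(\mathcal B\cap\mathcal D_v^c)\ge1/2$. Then

$$R_n^{(r)}(\tilde f_n,\Sigma,\rho_n)\ge\frac12\Big(\frac{\Delta}{2x_n(\rho_n)}\Big)^q,$$

which proves (3.3). Condition (i) of Definition 2.2 follows from (3.2) and (3.3), and condition (ii) follows from (3.1). ■

## 6 Proof of the last assertion of Remark 3.4

Take $d=3$, $\beta=2$ and $a=1/20$, and impose (1.1) on $\mathbb R^3$. The literal threshold satisfies $\lambda^2=2^{6/11}\mu^2<1.46\mu^2$. We construct a product density for which the test rejects too often. Fix a small $\varepsilon>0$.

**A density with nearly maximal bias.** Let $K$ be a compactly supported Lipschitz density, even in each variable, with second moments $1,\varepsilon,\varepsilon$. Let $K_*$ be its first marginal. Then $(\mathcal C)$ holds for the convolution estimators with $L_0=(1+2\varepsilon)L$.

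Let $\chi\le1+\varepsilon$ be a smooth product density on $\mathbb R^3$, supported in $Q$ and symmetric about $x_1=\frac12$. Let $\omega$ be an odd, periodic, piecewise quadratic $C^1$ function with $\omega''=\pm1$. For large $H$,

$$f(x)=\chi(x)\big\{1+H^{-3}\omega\big(H^2(x_1-\tfrac12)\big)\big\}$$

is a product density. Almost everywhere, $\partial_1^2f=\pm H\chi+O(1)$ and the other second derivatives are $O(1)$, as $H\to\infty$. Fix $H$ large, and put $S=1+2\varepsilon$ and $L=(1+2\varepsilon)H/2$. Then $f\in\Sigma_0$ and $(\mathcal N)$ holds.

As $n\to\infty$, $h^{-2}g\to\frac12(\partial_1^2+\varepsilon\partial_2^2+\varepsilon\partial_3^2)f$ almost everywhere. Fatou's lemma and $\|\chi\|\ge1$ give

$$\|g\|\ge(1-O(\varepsilon))L_0h^2=(1-O(\varepsilon))\mu\varphi. \tag{6.1}$$

**The upper tail of $U_n$.** We have $\langle Y_1,Y_2\rangle=\langle\kappa_{X_1},\kappa_{X_2}\rangle+O(1)$, and $f$ is uniformly continuous. The computation in Lemma 4.2 therefore gives $h^3\mathbb E_f\langle Y_1,Y_2\rangle^2\to\|f\|^2\Upsilon/S^2$. Since $\|f\|\ge1$, (4.1) yields

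$$\operatorname{Var}U_n\ge(1-o(1))\frac{\mu^4\varphi^4}{8S^2\ell}.$$

We use the theorem of Heyde and Brown [7]. For martingale differences $D_k$ with $\sum\mathbb ED_k^2=1$, the Kolmogorov distance between the law of $\sum D_k$ and the standard normal law is at most

$$C\Big\{\sum\mathbb ED_k^4+\mathbb E\Big(\sum\mathbb E(D_k^2\mid\mathcal F_{k-1})-1\Big)^2\Big\}^{1/5}.$$

Take for $D_k$ the normalized increments $\langle W_{k-1},Y_k\rangle$. By (4.3), w.o.p. $\max_k|D_k|\le C(nh^3)^{-1/2}\le Cn^{-1/5}$. Lemma 4.1, applied to $\Gamma^{1/2}Y_i$ with deviation parameter $n^{-1/5}$, shows that the conditional variances sum to $1+O(n^{-1/5})$ w.o.p. All these variables are bounded by a power of $n$, so the distance is $O(n^{-2/25})=o(\alpha_n)$. As $4(0.47)^2<0.9$, for small $\varepsilon$ and large $n$ we obtain

$$\mathbb P_f\{U_n>0.47\mu^2\varphi^2\}\ge\alpha_n^{0.9}.$$

By (4.7) and (6.1), this event implies $T_n>1.46\mu^2\varphi^2$, outside a set of negligible probability. So $\mathbb P_f(\mathcal A_n^c)>\alpha_n$, and $x_n(\rho_n^*)=\varphi_n(\Sigma)$ for the literal threshold. By Theorem 3.2, the factor built with $\lambda=\sqrt2\mu$ has bounded risk and characteristic $o(\varphi_n(\Sigma))$. Condition (i) of Definition 2.2 therefore fails for the literal threshold. ■
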